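# Sharp and Dimension-Free Sample Sizes for Laplace Learning on Wasserstein Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ probability measures on $\mathbb R^k$, drawn from a $d$-dimensional submanifold of Wasserstein space and each observed through $m$ points. Antony Oliver, Roberts, Schönlieb and Thorpe proved that the graph $p$-Dirichlet energy at length scale $\varepsilon$ has a continuum $\Gamma$-limit when $m\varepsilon^k\to\infty$ (for $k\ge5$). We reach the same limit whenever $m\varepsilon^2\to\infty$, in every dimension $k$, by slightly regularising the empirical measures before comparing them. For regular statistical models, no method can build a connected neighbourhood graph at a finer scale. For the unregularised energy and $k\ge2$, we find the necessary and sufficient condition on $m$, and show that a different limit appears at the threshold. We also prove compactness and the convergence of minimisers with finitely many labels.

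## 1 Introduction

In many classification problems each data item is a cloud of points, such as the cells of one patient or a scan of one object. Such items can be modelled as probability measures and compared in the Wasserstein distance $W_2$. Laplace learning [23] then extends a few known labels by minimising a Dirichlet energy on a neighbourhood graph. This paper asks how many points each cloud must contain for the procedure to be consistent.

We use the model of Antony Oliver, Roberts, Schönlieb and Thorpe [1]. A family $\Lambda=\{\mu_\theta:\theta\in\mathcal S\}$ of measures on $\mathbb R^k$ is parameterised by a domain $\mathcal S\subset\mathbb R^d$. Unobserved parameters $\theta_1,\dots,\theta_n$ are drawn from a density $\rho_{\mathcal S}$. For each $i$ we observe the empirical measure $\mu_i^{(m)}$ of $m$ points drawn from $\mu_{\theta_i}$. Given distances $D_{ij}$ between the clouds and a kernel $\eta$, the energy of $f_n:\{1,\dots,n\}\to\mathbb R$ is
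$$
\mathcal E_n(f_n)=\frac1{n^2\varepsilon^{d+p}}\sum_{i,j=1}^n w_{ij}|f_n(i)-f_n(j)|^p,\qquad w_{ij}=\eta(D_{ij}/\varepsilon). \tag{1.1}
$$

We study two choices of distance. The *plug-in* distance, used in [1], is $D_{ij}=W_2(\mu_i^{(m)},\mu_j^{(m)})$. The *regularised* distance is
$$
D_{ij}=W_2\big(P_\sigma\mu_i^{(m)},P_\sigma\mu_j^{(m)}\big),\qquad P_\sigma\mu=(1-\sigma)K_\sigma*\mu+\sigma\,\mathrm{Unif}(\mathcal O). \tag{1.2}
$$
Here $0<\sigma<1$, $K_\sigma$ is the uniform density on $B(0,\sigma)$, and $\mathcal O$ is a fixed ball containing the $1$-neighbourhoods of all the supports.

We identify functions on $\Lambda$ with functions on $\mathcal S$, and put
$$|h|_\theta=\limsup_{t\downarrow0}t^{-1}W_2(\mu_\theta,\mu_{\theta+th}).$$
For measurable $\beta:\mathcal S\to[0,\infty]$ define
$$
\mathcal E^\beta_\infty(f)=\int_{\mathcal S}\int_{\mathbb R^d}\eta\Big(\sqrt{|h|_\theta^2+\beta(\theta)^2}\Big)|\nabla f(\theta)\cdot h|^p\rho_{\mathcal S}(\theta)^2\,dh\,d\theta \tag{1.3}
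$$
if $f\in W^{1,p}(\mathcal S)$, and $\mathcal E_\infty^\beta(f)=\infty$ otherwise. Write $\mathcal E_\infty=\mathcal E^0_\infty$. The main theorem of [1] says that the plug-in energy $\Gamma$-converges to $\mathcal E_\infty$. For $k\ge5$ it requires $\varepsilon\gg m^{-1/k}$.

That restriction comes from the triangle inequality, which requires each $\mu_{\theta_i}$ to be estimated to within $o(\varepsilon)$. We replace it by two local facts. First, $P_\sigma$ may move each measure much further than $\varepsilon$, but it changes the distance between neighbours only by a factor $1+o(1)$. Hence $\sigma$ may tend to zero arbitrarily slowly. Second, without regularisation, the sampling error and the true distance add in quadrature. This produces the kernel in (1.3).

### 1.1 Contributions

1. **A dimension-free sample size.** The regularised energy $\Gamma$-converges to $\mathcal E_\infty$ whenever $m\varepsilon^2\to\infty$, for an explicit choice of $\sigma$ (Theorem 4.5). No smoothness of the measures is assumed. The exponent $2$ is optimal in the sense of Theorem 4.9.
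2. **The exact threshold for the original energy.** For $k\ge2$ we give a necessary and sufficient condition on $m$ for the plug-in energy to converge to $\mathcal E_\infty$ (Theorem 4.7). At the critical scale we obtain the new limit $\mathcal E^\beta_\infty$.
3. **Weaker hypotheses and labelled data.** We need no smooth velocity fields, no continuity of $\eta$, and no $L^\infty$ restriction on the functions. We also prove uniform convergence of minimisers with finitely many labels (Corollary 4.6).

### 1.2 Related Works

**Consistency Results.** The $TL^p$ framework is due to García Trillos and Slepčev [12]. Slepčev and Thorpe [18] found the condition $n\varepsilon^p\to0$ for labelled problems in Euclidean space. Our appendix borrows the use of a cellwise density from [9, 10], and standard arguments for nonlocal energies from [5, 7]. Braides and Caroccia [8] also discard exceptional vertices, in a different regime.

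**Manifold Learning Results.** Wasserstein submanifolds were studied in [14]. Pointwise limits of graph Laplacians are known for metric spaces [21] and for the Sinkhorn divergence [20]. In [20] the regularisation is fixed, and the limit carries the geometry of that divergence. Ageev and Aizenbud [2] treat Euclidean noise that is smaller than the length scale. El Karoui [11] showed that high-dimensional additive noise shifts the kernel of a kernel matrix. Formula (1.3) is an analogue of his effect.

**Statistical Optimal Transport.** Fixed Gaussian smoothing gives parametric rates for the smoothed measure [13]. For the measure itself, the minimax exponent deteriorates with $k$ even for Lipschitz densities [16]. Subtracting potentials from an empirical transport cost, as in Lemma 4.1, is an established device [15, 17, 22]. Sampling rates like those in Lemma 3.2 are known from random matching; see [4].

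Section 2 gives the hypotheses and results, Section 3 the background, and Section 4 the proofs. The appendix contains a convergence theorem for graphs with random weights.

## 2 Assumptions and Main Results

Throughout, $1<p<\infty$. Positive constants $c,C$ may depend on the model, including $k$, but not on $n,m,\varepsilon,\sigma$ or $\theta$. We often omit the index from $m_n,\varepsilon_n,\sigma_n$.

**Spaces.**

- **A.1** $\mathcal S\subset\mathbb R^d$ is a bounded connected open set with Lipschitz boundary. The density $\rho_{\mathcal S}$ is continuous and $c\le\rho_{\mathcal S}\le C$.

**Parameterisation.**

- **B.1** $\mu_\theta\in\mathcal P_2(\mathbb R^k)$ and $L^{-1}|\theta-\tau|\le W_2(\mu_\theta,\mu_\tau)\le L|\theta-\tau|$.
- **B.2** The $\mu_\theta$ are supported in one bounded set, and
$$\mathsf d(\theta,\tau):=\sup\Big\{\int\phi\,d(\mu_\theta-\mu_\tau):\ \phi\in C^2(\mathbb R^k),\ |\nabla\phi|\le1,\ |D^2\phi|\le1\Big\}\ge c|\theta-\tau|.$$

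**Probability Measures.**

- **C.1** A uniform logarithmic Sobolev inequality holds: $\mathrm{Ent}_{\mu_\theta}(F^2)\le C\int|\nabla F|^2d\mu_\theta$ for all smooth $F$.
- **C.2** There is a bounded connected Lipschitz domain $\Omega$ on which every $\mu_\theta$ has a Hölder probability density $\rho_\theta$, with $c\le\rho_\theta\le C$.

**Data.**

- **D.1** The sequence $(\theta_i)$ is i.i.d. with density $\rho_{\mathcal S}$. Given this sequence, for each $n$ the $n$ clouds are independent, with laws $\mu_{\theta_i}^{\otimes m_n}$. The dependence between different values of $n$ is arbitrary.

**Kernel.**

- **E.1** $\eta:[0,\infty)\to[0,\infty)$ is non-increasing, and $R:=\sup\{t:\eta(t)>0\}\in(0,\infty)$. We set $\eta(\infty)=0$.

**Length Scale.**

- **F.1** $\varepsilon_n\to0$, $m_n\to\infty$ and $n\varepsilon_n^d/\log n\to\infty$.

Assumptions A.1, B.1, D.1, E.1 and F.1 are always in force. The others are used only where named. All of them hold in the setting of [1] (Proposition 3.3). Assumption B.2 also covers translates of any compactly supported measure, singular or not, and C.1 covers translates of a Gaussian.

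For two independent $m$-samples from $\mu_\theta$, define the *noise floor*
$$b_m(\theta)=\Big(\mathbb E\,W_2^2\big(\mu_\theta^{(m)},\tilde\mu_\theta^{(m)}\big)\Big)^{1/2}.$$
Set $A_n=m_n\varepsilon_n^2$ for the plug-in distance, and $A_n=m_n\sigma_n^k\varepsilon_n^2$ for the regularised distance. We consider two regimes.

- **(Reg)** The distance is regularised, B.2 holds, $\sigma_n\to0$ and $A_n\to\infty$. We put $\beta=0$.
- **(Pl)** The distance is plug-in, C.1 holds and $A_n\to\infty$. Moreover $b_{m_n}/\varepsilon_n\to\beta$ almost everywhere, and $\limsup_n\sup_\theta b_{m_n}(\theta)/\varepsilon_n<R$.

Our main results are as follows.

- **Compactness.** In either regime, sequences bounded in energy and in $L^p$ are precompact in $TL^q$ for $q<p$. They are precompact in $TL^p$ if $A_n\gg\log n$ (Theorem 4.4).
- **$\Gamma$-Convergence.** In either regime, $\mathcal E_n$ almost surely $\Gamma$-converges to $\mathcal E_\infty^\beta$ (Theorem 4.5). Under B.2, regime (Reg) holds whenever $m\varepsilon^2\to\infty$, with $\sigma=(m\varepsilon^2)^{-1/(2k)}$.
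- **Sharpness.** Under C.2 and for $k\ge2$, the plug-in energy converges to $\mathcal E_\infty$ if and only if $\varepsilon\gg r_k(m)$ (Theorem 4.7).

The table defines $r_k$ and lists the quantity that $\varepsilon$ must dominate in each result.

| $k$ | Plug-in, [1] | Plug-in, $r_k(m)$ | Regularised |
|---|---|---|---|
| $1$ | $(\log m/m)^{1/2}$ | $m^{-1/2}$ | $m^{-1/2}$ |
| $2$ | $(\log m)^{3/4}m^{-1/2}$ | $(\log m/m)^{1/2}$ | $m^{-1/2}$ |
| $3$ | $(\log m/m)^{1/3}$ | $m^{-1/3}$ | $m^{-1/2}$ |
| $4$ | $(\log m)^{1/2}m^{-1/4}$ | $m^{-1/4}$ | $m^{-1/2}$ |
| $\ge5$ | $m^{-1/k}$ | $m^{-1/k}$ | $m^{-1/2}$ |

**Remark 2.1.** The compactness proof in [1, Section 4.1] uses a lemma that assumes $n\le Cm_n$. Together with the length scale of [1], this implies our condition $m\varepsilon^2\gg\log n$. The $\Gamma$-convergence theorem of [1] is stated for $p\ge1$, but it rests on a theorem in that paper's appendix which assumes $p>1$. We do not treat $p=1$.

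## 3 Background

### 3.1 Optimal Transport

We use three standard facts: $W_2^2$ is jointly convex; $\int\psi\,d(\nu'-\nu)\le\mathrm{Lip}(\psi)W_2(\nu,\nu')$; and $\mathbb EW_2^2(\mu^{(m)},\mu)\to0$ for every $\mu\in\mathcal P_2$. Taylor's formula along an optimal plan gives
$$
\Big|\int\psi\,d(\nu'-\nu)\Big|\le\|\nabla\psi\|_{L^2(\nu)}W_2(\nu,\nu')+\tfrac12\|D^2\psi\|_\infty W_2^2(\nu,\nu'). \tag{3.1}
$$

Let $U$ be a bounded connected Lipschitz domain, and put $\|g\|_{H^{-1}(U)}=\sup\{\int_Ug\phi:\|\nabla\phi\|_{L^2(U)}\le1\}$. For probability densities $\nu,\nu'$ on $U$, [4, Lemma 2.2] states that
$$
W_2^2(\nu,\nu')\le\frac{C_U}{\inf_U\nu}\|\nu-\nu'\|_{H^{-1}(U)}^2. \tag{3.2}
$$
Also $|B(x,s)\cap U|\ge cs^{\dim U}$ for $x\in U$ and $s\le1$. For $\ell\le1$, the Voronoi cells in $U$ of a maximal $\ell$-separated set therefore have diameter at most $2\ell$ and volume comparable to $\ell^{\dim U}$. We call these cells an *$\ell$-partition*.

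By tensorisation and Herbst's argument, C.1 implies
$$
\mathbb P(|F-\mathbb EF|\ge s)\le2e^{-cs^2} \tag{3.3}
$$
for every $1$-Lipschitz $F$ under any finite product of the measures $\mu_\theta$. Moreover, C.2 implies C.1. Indeed, the uniform law on $\Omega$ satisfies a logarithmic Sobolev inequality, and bounded changes of density preserve it. See [6, Chapters 5 and 6] for these facts.

**Lemma 3.1.** *For almost every $(\theta,h)\in\mathcal S\times\mathbb R^d$ and every $\delta>0$, there is $\phi\in C_c^\infty(\mathbb R^k)$ such that*
$$
\limsup_{t\downarrow0}\frac{W_2(\mu_{\theta+th},(\mathrm{Id}+t\nabla\phi)_\#\mu_\theta)}t\le\delta,\qquad \Big|\|\nabla\phi\|_{L^2(\mu_\theta)}-|h|_\theta\Big|\le\delta .
$$

*Proof.* Let $(\nu_s)$ be a Lipschitz curve in $\mathcal P_2$. By [3, Theorem 8.3.1 and Propositions 8.4.5–8.4.6], for almost every $s$ there is a field $v_s$ in the $L^2(\nu_s)$-closure of $\{\nabla\phi:\phi\in C_c^\infty\}$ with
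$$W_2(\nu_{s+t},(\mathrm{Id}+tv_s)_\#\nu_s)=o(t).$$
Approximating $v_s$ gives the first assertion almost everywhere on each line in direction $h$. The set of pairs $(\theta,h)$ where it holds for all $\delta$ is Borel, because $\phi$ can be restricted to a countable $C^1$-dense family. Fubini's theorem therefore applies.

For small $t$, the map $\mathrm{Id}+t\nabla\phi$ is the gradient of a convex function, hence optimal. It moves $\mu_\theta$ a distance exactly $t\|\nabla\phi\|_{L^2(\mu_\theta)}$. The triangle inequality gives the second assertion. ∎

**Lemma 3.2.** *Under C.2, $\sup_\theta b_m(\theta)\le C_*r_k(m)$ for all $m\ge2$. If $k\ge2$, then $\liminf_m b_m(\theta)/r_k(m)>0$ for every $\theta$.*

*Proof.* Take an $\ell$-partition of $\Omega$ with $\ell=m^{-1/k}$. Let $g_x$ be the density of $\mu_\theta$ conditioned on the cell containing $x$. For the sample $x_1,\dots,x_m$ put $\bar\mu=m^{-1}\sum_ag_{x_a}$. Then $W_2(\mu_\theta^{(m)},\bar\mu)\le2\ell$ and $\mathbb Eg_{x_1}=\rho_\theta$. By (3.2) and independence,
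$$\mathbb EW_2^2(\bar\mu,\mu_\theta)\le Cm^{-1}\sup_x\|g_x-\rho_\theta\|^2_{H^{-1}(\Omega)}.$$
For $\phi$ of mean zero with $\|\nabla\phi\|_2\le1$, Hölder's inequality gives $|\int\phi(g_x-\rho_\theta)|\le C\ell^{-k/q}\|\phi\|_q$. Apply Sobolev's inequality with $q=2k/(k-2)$ if $k\ge3$, and with $q=\infty$ if $k=1$. If $k=2$, use $\|\phi\|_q\le C\sqrt q$ with $q=2+\log m$. In each case $\mathbb EW_2^2(\mu_\theta^{(m)},\mu_\theta)\le Cr_k(m)^2$, which proves the upper bound.

For small $c$, any $m$ balls of radius $cm^{-1/k}$ carry at most half the mass of $\mu_\theta$. So $W_2(\mu_\theta^{(m)},\mu_\theta)\ge c'm^{-1/k}$, and convexity gives the lower bound for $k\ge3$. For $k=2$, [4, Theorem 1.2] states that for densities as in C.2,
$$
\frac m{\log m}\,b_m(\theta)^2\to\frac{|\Omega|}{2\pi}. \tag{3.4}
$$
This gives the remaining case. ∎

### 3.2 Wasserstein Submanifolds

In [1], the domains $\Omega$ and $\mathcal S$ are smooth, and B.1 and C.2 hold. In addition, along segments in $\mathcal S$ the curve $\mu_{\theta+th}$ solves the continuity equation with a velocity $B_{\theta+th}(h)$. This field is linear in $h$ and satisfies
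$$
\|B_\theta(h)\|_{L^2(\mu_\theta)}\ge c|h|,\qquad\|B_\theta(h)\|_{C^1}\le C|h|,\qquad|\partial_tB_{\theta+th}(h)|\le C|h|^2. \tag{3.5}
$$
As in the introduction of [1], we understand $B_\theta(h)$ to be a Wasserstein tangent vector, that is, an $L^2(\mu_\theta)$-limit of gradients. Without this convention its norm would not be determined by $\Lambda$. By [3, Proposition 8.4.5], $\|B_\theta(h)\|_{L^2(\mu_\theta)}=|h|_\theta$ almost everywhere. Thus $\mathcal E_\infty$ is the limit energy of [1].

**Proposition 3.3.** *The hypotheses of [1] imply all of Assumptions A.1–F.1.*

*Proof.* Only B.2 needs an argument. By C.2 and Poincaré's inequality, $B_\theta(h)=\nabla\phi$ on $\Omega$ for some $\phi$. By (3.5) and the smoothness of $\partial\Omega$, after subtracting a constant $\phi$ extends to $\mathbb R^k$ with $\|\phi\|_{C^2}\le C|h|$. If $[\theta,\theta+h]\subset\mathcal S$, then
$$\int\phi\,d(\mu_{\theta+h}-\mu_\theta)=\int_0^1\!\!\int B_\theta(h)\cdot B_{\theta+th}(h)\,d\mu_{\theta+th}\,dt\ge c|h|^2-C|h|^3 .$$
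Hence $\mathsf d(\theta,\theta+h)\ge c|h|$ for short segments in $\mathcal S$.

Since $\partial\mathcal S$ is $C^1$, any short segment with endpoints in $\mathcal S$ can be translated into $\mathcal S$ by a vector of length $o(|h|)$, uniformly. As $\mathsf d$ is a metric bounded by $L|\theta-\tau|$, the estimate extends to all close pairs. Finally, $\theta\mapsto\mu_\theta$ extends to a bi-Lipschitz map on $\overline{\mathcal S}$. So $\mathsf d$ is continuous there and positive off the diagonal, and compactness handles the remaining pairs. ∎

### 3.3 The $TL^q$ Topology and $\Gamma$-Convergence

Following [1, 12], we say $f_n\to f$ in $TL^q$ if there are couplings $\pi_n$ of the uniform law on $\{1,\dots,n\}$ with $\rho_{\mathcal S}\,d\theta$ such that
$$\int W_2(\mu_i^{(m)},\mu_\theta)^q+|f_n(i)-f(\theta)|^q\,d\pi_n(i,\theta)\to0 .$$
The energies $\mathcal E_n$ *$\Gamma$-converge* to $\mathcal F$ if two conditions hold. Every sequence $f_n\to f$ in $TL^p$ satisfies $\liminf\mathcal E_n(f_n)\ge\mathcal F(f)$. Every $f\in L^p(\mathcal S)$ is the limit of a sequence with $\limsup\mathcal E_n(f_n)\le\mathcal F(f)$.

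Write $\|f_n\|_{q,n}^q=n^{-1}\sum_i|f_n(i)|^q$. A continuous function $g$ on $\mathcal S$ is identified with $i\mapsto g(\theta_i)$.

**Lemma 3.4.** *Assume B.2 or C.1. Almost surely, for all $1\le q\le p$ and along any subsequence, $f_n\to f$ in $TL^q$ if and only if*
$$
\inf_{g\ \mathrm{Lipschitz}}\Big(\|f-g\|_{L^q(\mathcal S)}+\limsup_n\|f_n-g\|_{q,n}\Big)=0. \tag{3.6}
$$

*Proof.* The $\mu_\theta$ have uniformly bounded moments of each order, by B.2 or by B.1 and (3.3). So the variables $Y_i=W_2(\mu_i^{(m)},\mu_{\theta_i})^p$, which are i.i.d. for each $n$, have uniformly bounded fourth moments. They tend to zero in probability, hence in mean. The fourth moment inequality and Borel–Cantelli give $n^{-1}\sum_iY_i\to0$ almost surely.

By B.1, the first term of the $TL^q$ cost therefore tends to zero exactly when $\int|\theta_i-\theta|^qd\pi_n\to0$. Such couplings exist by the law of large numbers. For them, $\|f_n(i)-f(\theta)\|_{L^q(\pi_n)}$ and $\|f_n-g\|_{q,n}$ differ by at most $C\|f-g\|_{L^q}+o(1)$. The claim follows because Lipschitz functions are dense in $L^q$. ∎

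## 4 Proofs

### 4.1 Distances Between Point Clouds

Let $D_n^{\theta,\tau}$ be the distance between independent clouds from $\mu_\theta$ and $\mu_\tau$, and let $w_n^{\theta,\tau}=\eta(D_n^{\theta,\tau}/\varepsilon)$. For each choice of distance we find a deterministic function $\bar D_n$ with three properties. For large $n$, all $\theta,\tau$ and all $s>0$,
$$
\mathbb P\big(|D_n^{\theta,\tau}-\bar D_n(\theta,\tau)|\ge s\varepsilon\big)\le Ce^{-cA_ns^2}, \tag{4.1}
$$
$$
c|\theta-\tau|\le\bar D_n(\theta,\tau)\le\bar D_n(\theta,\theta)+L|\theta-\tau|. \tag{4.2}
$$
For almost every $(\theta,h)$,
$$
\bar D_n(\theta,\theta+\varepsilon h)=\sqrt{\varepsilon^2|h|_\theta^2+\bar D_n(\theta,\theta)^2}+o(\varepsilon). \tag{4.3}
$$
The next two lemmas assume nothing about $A_n$.

**Lemma 4.1 (Plug-in distance).** *Under C.1, properties (4.1)–(4.3) hold with $\bar D_n(\theta,\tau)=(\mathbb E(D_n^{\theta,\tau})^2)^{1/2}$. In particular $\bar D_n(\theta,\theta)=b_m(\theta)$.*

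*Proof.* The distance is a $\sqrt{2/m}$-Lipschitz function of the $2m$ sample points. By (3.3) it concentrates at scale $m^{-1/2}$ about its mean, and its variance is at most $C/m$. Its mean and its root mean square thus differ by at most $Cm^{-1/2}$. This proves (4.1).

Put $\Delta(\mu,\nu)=(\mathbb EW_2^2(\mu^{(m)},\nu^{(m)}))^{1/2}$, with independent samples. Convexity gives $\Delta\ge W_2$. Sampling from an optimal coupling of $\nu$ and $\nu'$ gives
$$
|\Delta(\mu,\nu)-\Delta(\mu,\nu')|\le W_2(\nu,\nu'). \tag{4.4}
$$
These two facts prove (4.2).

Take $(\theta,h)$, $\delta$ and $\phi$ from Lemma 3.1. Write $\mu=\mu_\theta$, $b=b_m(\theta)$, $T=\mathrm{Id}+\varepsilon\nabla\phi$, $M=\|D^2\phi\|_\infty$ and $g=\|\nabla\phi\|_{L^2(\mu)}$. Taylor's formula gives
$$\Big||T(y)-x|^2-|y-x|^2-2\varepsilon(\phi(y)-\phi(x))-\varepsilon^2|\nabla\phi(y)|^2\Big|\le\varepsilon M|y-x|^2 .$$
Average this over any matching of two independent $m$-samples from $\mu$. The average of the terms containing $\phi$ does not depend on the matching, and its expectation is $\varepsilon^2g^2$. For $\varepsilon M\le1$, minimising over matchings and taking expectations therefore gives
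$$|\Delta(\mu,T_\#\mu)^2-b^2-\varepsilon^2g^2|\le\varepsilon Mb^2 .$$
Hence $|\Delta(\mu,T_\#\mu)-\sqrt{b^2+\varepsilon^2g^2}|\le\varepsilon Mb$, which is $o(\varepsilon)$ because $b\to0$. By (4.4) and Lemma 3.1, the error in (4.3) is at most $2\delta\varepsilon+o(\varepsilon)$. Let $\delta\to0$. ∎

**Lemma 4.2 (Regularised distance).** *Assume B.2 and $\sigma_n\to0$. Then (4.1)–(4.3) hold with $\bar D_n(\theta,\tau)=W_2(P_\sigma\mu_\theta,P_\sigma\mu_\tau)$. In particular $\bar D_n(\theta,\theta)=0$.*

*Proof.* **Step 1: concentration.** Let $\zeta_a=K_\sigma(\cdot-x_a)-K_\sigma*\mu_\theta$, where $x_1,\dots,x_m$ is the sample. These functions are independent and centred, are supported in $\mathcal O$, and have integral zero. The embedding $H^1(\mathcal O)\subset L^{2k/(k-1)}(\mathcal O)$, read as $L^\infty$ when $k=1$, gives
$$\|\zeta_a\|_{H^{-1}(\mathcal O)}\le C\|K_\sigma\|_{L^{2k/(k+1)}}\le C\sigma^{-(k-1)/2}=:M_\sigma .$$
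Since $H^{-1}$ is a Hilbert space, $X=\|m^{-1}\sum_a\zeta_a\|_{H^{-1}}$ has mean at most $M_\sigma/\sqrt m$. McDiarmid's inequality then gives $\mathbb P(X\ge t)\le Ce^{-cmt^2/M_\sigma^2}$. As $P_\sigma\mu_\theta\ge\sigma/|\mathcal O|$ on $\mathcal O$, (3.2) yields $W_2^2(P_\sigma\mu_\theta^{(m)},P_\sigma\mu_\theta)\le CX^2/\sigma$. Therefore
$$\mathbb P\big(W_2(P_\sigma\mu_\theta^{(m)},P_\sigma\mu_\theta)\ge t\big)\le Ce^{-cm\sigma^kt^2},$$
and (4.1) follows from the triangle inequality.

**Step 2: uniform bounds.** Adding the same noise to both coordinates of a coupling, and coupling the uniform parts identically, shows that $P_\sigma$ is a $W_2$-contraction. This is the upper bound in (4.2).

Put $\phi_\sigma=K_\sigma*\phi$. Then
$$
\int\phi\,d(P_\sigma\nu-P_\sigma\mu)=(1-\sigma)\int\phi_\sigma\,d(\nu-\mu), \tag{4.5}
$$
$$\|\nabla\phi_\sigma-\nabla\phi\|_\infty\le\sigma\|D^2\phi\|_\infty,\qquad\|D^2\phi_\sigma\|_\infty\le\|D^2\phi\|_\infty .$$
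Taking the supremum over the test functions in B.2 gives
$$\bar D_n(\theta,\tau)\ge(1-\sigma)\big(\mathsf d(\theta,\tau)-\sigma L|\theta-\tau|\big).$$
For small $\sigma$ this is the lower bound in (4.2).

**Step 3: the local metric.** By contraction, $\limsup\bar D_n(\theta,\theta+\varepsilon h)/\varepsilon\le|h|_\theta$. For the reverse inequality, take $\phi$ from Lemma 3.1 with $\delta<|h|_\theta$. Define $\mu,T,g$ as in the previous proof, and let $\nu=\mu_{\theta+\varepsilon h}$. Note that $g>0$. Taylor's formula and (3.1) give, respectively,
$$\int\phi_\sigma\,d(T_\#\mu-\mu)=\varepsilon g^2+o(\varepsilon),\qquad\Big|\int\phi_\sigma\,d(\nu-T_\#\mu)\Big|\le\varepsilon g\delta+o(\varepsilon).$$
Here we used $\nabla\phi_\sigma\to\nabla\phi$ uniformly and $T_\#\mu\to\mu$ weakly. No relation between $\sigma$ and $\varepsilon$ is needed.

Also $\|\nabla\phi\|_{L^2(P_\sigma\mu)}\to g$. So (4.5) and (3.1) give
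$$\varepsilon g(g-\delta)+o(\varepsilon)\le\int\phi\,d(P_\sigma\nu-P_\sigma\mu)\le(g+o(1))\,\bar D_n(\theta,\theta+\varepsilon h)+O(\varepsilon^2).$$
Thus $\liminf\bar D_n(\theta,\theta+\varepsilon h)/\varepsilon\ge g-\delta\ge|h|_\theta-2\delta$. Let $\delta\to0$. ∎

**Lemma 4.3.** *In either regime the following hold, with $\kappa(\theta,h)=\eta(\sqrt{|h|_\theta^2+\beta(\theta)^2})$.*

- **W.1** *For almost every $(\theta,h)$, $w_n^{\theta,\theta+\varepsilon h}\to\kappa(\theta,h)$ in probability.*
- **W.2** *For large $n$ and all $\theta,\tau$, $\mathbb P(w_n^{\theta,\tau}>0)\le Ce^{-|\theta-\tau|/\varepsilon}$.*
- **W.3** *There are $a,r_0>0$ with $\alpha_n:=\sup_{|\theta-\tau|\le r_0\varepsilon}\mathbb P(w_n^{\theta,\tau}<a)\to0$.*

*If $A_n/\log n\to\infty$, then also $\sum_nn^2\alpha_n<\infty$.*

*Proof.* By (4.1) and (4.3), $D_n^{\theta,\theta+\varepsilon h}/\varepsilon\to\sqrt{|h|_\theta^2+\beta(\theta)^2}$ in probability. This limit is strictly increasing along rays in $h$, and $\eta$ has countably many discontinuities. So the limit is a continuity point of $\eta$ for almost every $(\theta,h)$. This proves W.1.

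By (4.1) and (4.2),
$$
\mathbb P(w_n^{\theta,\tau}>0)\le C\exp\Big(-cA_n\big(c|\theta-\tau|/\varepsilon-R\big)_+^2\Big). \tag{4.6}
$$
This gives W.2 whenever $\liminf A_n>0$.

Choose $R'\in(0,R)$ with $\bar D_n(\theta,\theta)\le R'\varepsilon$ for all $\theta$ and all large $n$. Put $r_0=(R-R')/(3L)$ and $a=\eta(R'+2Lr_0)>0$. Then (4.1) and (4.2) give $\alpha_n\le Ce^{-cA_n}$, which proves the remaining claims. ∎

### 4.2 Compactness

**Theorem 4.4 (Compactness).** *In either regime the following holds almost surely. Every sequence with $\sup_n(\|f_n\|_{p,n}+\mathcal E_n(f_n))<\infty$ is precompact in $TL^q$ for $1\le q<p$, and its cluster points lie in $W^{1,p}(\mathcal S)$. It is precompact in $TL^p$ if $A_n/\log n\to\infty$, or if $\sup_n\max_i|f_n(i)|<\infty$.*

*Proof.* Combine Lemma 4.3 with Proposition 5.3. ∎

The logarithm cannot be dropped in general. Take plug-in distances and $\mu_\theta=N((\theta,0),I_k)$ with $k>d$, and draw fresh clouds for each $n$. Let $\xi_i$ be $\sqrt m$ times the last coordinate of the mean of cloud $i$. The $\xi_i$ are independent standard normals, and $D_{ij}\ge|\xi_i-\xi_j|/\sqrt m$.

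Define $t_n$ by $\mathbb P(\xi_1>t_n)=1/n$, and suppose $A_n=o(\log n)$. With probability $n^{-o(1)}$, one $\xi_i$ exceeds $t_n+R\sqrt{A_n}$ while all the others are at most $t_n$. By the second Borel–Cantelli lemma, an isolated vertex $i$ occurs infinitely often. The functions $n^{1/p}\mathbf 1_{\{i\}}$ have norm one and energy zero, and no subsequence converges in $TL^p$.

### 4.3 $\Gamma$-Convergence

**Theorem 4.5 ($\Gamma$-Convergence).** *Assume A.1, B.1, D.1, E.1 and F.1.*

1. *If B.2 holds, $\sigma_n\to0$ and $m_n\sigma_n^k\varepsilon_n^2\to\infty$, then the regularised energy almost surely $\Gamma$-converges to $\mathcal E_\infty$. In particular, this holds whenever $m_n\varepsilon_n^2\to\infty$, with $\sigma_n=(m_n\varepsilon_n^2)^{-1/(2k)}$.*
2. *In regime (Pl), the plug-in energy almost surely $\Gamma$-converges to $\mathcal E_\infty^\beta$.*

*Proof.* Lemma 4.3 verifies the hypotheses of Theorem 5.4, and its kernel $\kappa$ is the one in (1.3). ∎

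Truncation lowers the energy, so the theorem also holds on the $L^\infty$-bounded sets used in [1]. We next treat labels, under the condition on $n\varepsilon^p$ from [18].

**Corollary 4.6.** *In either regime, assume $p>d$, $n\varepsilon_n^p\to0$ and $A_n/\log n\to\infty$. Fix $N\ge1$ and $y_1,\dots,y_N\in\mathbb R$. Let $f_n$ minimise $\mathcal E_n$ subject to $f_n(i)=y_i$ for $i\le N$. Then almost surely*
$$\max_{i\le n}|f_n(i)-f(\theta_i)|\to0,$$
*where $f$ is the unique minimiser of $\mathcal E^\beta_\infty$ subject to $f(\theta_i)=y_i$ for $i\le N$.*

*Proof.* By Morrey's inequality and Lagrange interpolation, polynomials satisfying the constraints are $W^{1,p}$-dense in the constrained class. Lemma 5.6 shows that $\limsup\mathcal E_n(f_n)$ is at most the constrained infimum of $\mathcal E_\infty^\beta$.

Take $u_n$ and $V_n$ from Lemma 5.2, in which $G_n=\mathcal S$. Then $\|\nabla V_n\|_p\le C$ and $\|u_n-V_n\|_p\le C\varepsilon$. The function $u_n$ equals $f_n(i)$ on a set of volume at least $c/n$ lying within $o(\varepsilon)$ of $\theta_i$. Morrey's inequality therefore gives
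$$\max_i|f_n(i)-V_n(\theta_i)|\le C(n\varepsilon^p)^{1/p}+C\varepsilon^{1-d/p}\to0 .$$
The $V_n$ are equicontinuous, and the constraint at $\theta_1$ makes them bounded. Every uniform cluster point satisfies the constraints, and is a minimiser by the lim inf inequality. The minimiser is unique because the integrand is strictly convex in $\nabla f$ and $\mathcal S$ is connected. ∎

For regularised distances, $\varepsilon$ and $\sigma$ can be chosen to meet these hypotheses as soon as $m\gg n^{2/p}\log n$. For plug-in distances under C.2 with $k\ge3$, the next theorem shows that $n\varepsilon^p\to0$ and convergence to $\mathcal E_\infty$ together force $m\gg n^{k/p}$.

### 4.4 Sharpness

**Theorem 4.7 (Exact threshold).** *Assume C.2 and use plug-in distances. If $\varepsilon_n/r_k(m_n)\to\infty$, then almost surely $\mathcal E_n$ $\Gamma$-converges to $\mathcal E_\infty$. If $k\ge2$ and $\varepsilon_n/r_k(m_n)\not\to\infty$, then almost surely it does not.*

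*Proof.* In the first case, Lemma 3.2 shows that (Pl) holds with $\beta=0$.

For the converse, polar coordinates in $h$ show that $\mathcal E^\beta_\infty$ is obtained from $\mathcal E_\infty$ by multiplying $\rho_{\mathcal S}(\theta)^2$ by $\omega(\beta(\theta))$, where
$$
\omega(\beta)=\frac{\int_0^\infty\eta(\sqrt{s^2+\beta^2})\,s^{d+p-1}ds}{\int_0^\infty\eta(s)\,s^{d+p-1}ds}. \tag{4.7}
$$
Considering $s$ just below $R$ shows that $\omega(\beta)<1$ for $\beta>0$.

Let $f(\theta)$ be the first coordinate of $\theta$. Its restrictions to the graphs converge to $f$ in $TL^p$, so it suffices to prove $\liminf\mathcal E_n(f)<\mathcal E_\infty(f)$ almost surely. Pass to a deterministic subsequence on which $\varepsilon\le Cr_k(m)$ and $A_n\to A\in[0,\infty]$.

*Case $A>0$.* By Lemma 3.2, $\beta:=\liminf b_m/\varepsilon$ is positive everywhere. If $A<\infty$, then $\beta\equiv\infty$, because $mr_k(m)^2\to\infty$. Whether or not $A$ is finite, (4.1), (4.3) and the monotonicity of $\eta$ give
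$$\limsup_n\mathbb Ew_n^{\theta,\theta+\varepsilon h}\le\eta\Big(\sqrt{|h|_\theta^2+\beta(\theta)^2}\Big)$$
for almost every $(\theta,h)$. Property W.2 holds by (4.6). The reverse Fatou lemma and Lemma 5.1 now give, almost surely,
$$\limsup\mathcal E_n(f)\le\mathcal E_\infty^\beta(f)<\mathcal E_\infty(f).$$

*Case $A=0$.* Fix one cloud. A second cloud within distance $R\varepsilon$, viewed as a point of $\mathbb R^{km}$, lies in one of $m!$ balls of radius $R\varepsilon\sqrt m$. Each ball has volume at most $(C\varepsilon)^{km}$, and the second cloud has density at most $C^m$. Hence $\mathbb P(w_{12}>0)\le t_n^m$, where $t_n=Cm\varepsilon^k\le CA_n\to0$. With $\gamma=(d+p)/k$,
$$\mathbb E\mathcal E_n(f)\le C\varepsilon^{-d-p}t_n^m\le Cm^\gamma t_n^{m-\gamma}\to0 .$$
By Fatou's lemma, $\liminf\mathcal E_n(f)=0<\mathcal E_\infty(f)$ almost surely. ∎

**Remark 4.8 (The critical scale).** Assume C.2 and $\varepsilon/r_k(m)\to\lambda\in(C_*/R,\infty)$. For $k=2$, (3.4) and Theorem 4.5 give the limit
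$$\omega\Big(\lambda^{-1}\sqrt{|\Omega|/(2\pi)}\Big)\,\mathcal E_\infty .$$
For $k\ge5$, the preprint [22, Section 1.5] proves $m^{2/k}b_m(\theta)^2\to c_k\int\rho_\theta^{1-2/k}$ with $c_k>0$. That result, which we use nowhere else, identifies
$$\beta(\theta)^2=c_k\lambda^{-2}\int_\Omega\rho_\theta^{1-2/k}.$$
Sampling noise then reweights the manifold unevenly, with less weight on more diffuse measures. For $\eta=\mathbf 1_{[0,1]}$ the factor is $\omega(\beta)=(1-\beta^2)_+^{(d+p)/2}$. We do not determine the limit when $\beta$ reaches $R$, or at the critical scale for $k=1$.

Finally, we show that the scale $m^{-1/2}$ limits every construction of a graph from the data.

**Theorem 4.9 (Limit of resolution).** *Suppose the $\mu_\theta$ have densities with $\int\sqrt{\rho_\theta\rho_\tau}\ge1-C|\theta-\tau|^2$. There is $c_0>0$ with the following property. For each $n\ge2$, let $\mathcal G_n$ be a graph on $\{1,\dots,n\}$ without isolated vertices, chosen as any measurable function of the clouds. Almost surely, for all large $n$, some edge $ij$ of $\mathcal G_n$ satisfies*
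$$|\theta_i-\theta_j|>s_n:=c_0\min\big\{1,\sqrt{\log n/m_n}\big\}.$$

*Proof.* Given the clouds, $\theta_1,\dots,\theta_n$ are independent. Put
$$q_i=\inf_{z\in\mathbb R^d}\mathbb P(|\theta_i-z|>s_n\mid\text{cloud }i).$$
These variables are i.i.d. Fix a vector $e$ of length $3s_n$. For all $z$ and $\theta$, one of $\theta$ and $\theta+e$ is further than $s_n$ from $z$. Bayes' formula and Le Cam's inequality $\int\min(F,G)\ge\frac12(\int\sqrt{FG})^2$ for probability densities [19, Lemma 2.3] give
$$\mathbb Eq_1\ge c\int_{\mathcal S\cap(\mathcal S-e)}\int\min\big(\rho_\theta^{\otimes m},\rho_{\theta+e}^{\otimes m}\big)\,dx\,d\theta\ge c(1-Cs_n^2)^{2m}\ge cn^{-1/2},$$
provided $c_0$ is small.

Two-colour a spanning forest of $\mathcal G_n$, and let $I$ be a colour class with $\sum_{i\in I}q_i\ge\frac12\sum_iq_i$. Every vertex of $I$ has a neighbour outside $I$. Condition on the clouds and on $(\theta_j)_{j\notin I}$. The probability that all edges have length at most $s_n$ is then at most $\prod_{i\in I}(1-q_i)\le\exp(-\frac12\sum_iq_i)$. Unconditionally it is at most
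$$(\mathbb Ee^{-q_1/2})^n\le(1-\mathbb Eq_1/4)^n\le e^{-c\sqrt n}.$$
Borel–Cantelli completes the proof. ∎

An example satisfying this hypothesis, B.1, B.2 and C.2 is $\rho_\theta=|\Omega|^{-1}+\sum_{a=1}^d\theta^a\psi_a$. Here the $\psi_a\in C_c^\infty(\Omega)$ are orthonormal with mean zero, and $\mathcal S$ is a small ball about the origin.

The regularised graph attains the bound up to an arbitrarily slowly growing factor. Assume B.2 and $\varepsilon\gg\sqrt{\log n/m}$, and choose $\sigma\to0$ with $A_n\gg\log n$. By (4.6) and Borel–Cantelli, eventually every edge has $|\theta_i-\theta_j|\le C\varepsilon$. By Lemma 4.3, eventually all pairs within $r_0\varepsilon$ are joined, so by F.1 no vertex is isolated.

This optimality concerns graphs whose edges really have length $O(\varepsilon)$. It does not exclude $\Gamma$-convergence for constructions with longer edges.

## 5 Appendix

We prove compactness and $\Gamma$-convergence on $\mathcal S$ from W.1–W.3, with convergence understood in the sense of (3.6). The weights are dependent, and some short edges may be missing.

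Write $Z_i=(\theta_i,\text{cloud }i)$. For each $n$ these pairs are i.i.d., and $w_{ij}\in[0,\eta(0)]$ is a function of $(Z_i,Z_j)$ with $w_{ii}=\eta(0)$. Put
$$\mathcal F(f)=\int_{\mathcal S}\int_{\mathbb R^d}\kappa(\theta,h)|\nabla f(\theta)\cdot h|^p\rho_{\mathcal S}(\theta)^2\,dh\,d\theta$$
on $W^{1,p}(\mathcal S)$, and $\mathcal F=\infty$ elsewhere. By W.1 and W.2, $\kappa\le Ce^{-|h|}$, so $\mathcal F$ is continuous on $W^{1,p}(\mathcal S)$.

**Lemma 5.1.** *Let $H_{ij}=H_n(Z_i,Z_j)$ satisfy*
$$\mathbb E[H_{12}^4\mid\theta_1,\theta_2]^{1/4}\le C\varepsilon^{-d}e^{-c|\theta_1-\theta_2|/\varepsilon}.$$
*Then $n^{-2}\sum_{i\ne j}H_{ij}-\mathbb EH_{12}\to0$ almost surely. Under W.2 this applies to $H_{ij}=\varepsilon^{-d-p}w_{ij}|f(\theta_i)-f(\theta_j)|^p$ for each Lipschitz $f$.*

*Proof.* We have $|\mathbb EH_{12}|\le C$. So the centred variable $\bar H_{ij}$ has conditional $L^4$ norm at most $G(\theta_i-\theta_j)$, where $G(z)=C(1+\varepsilon^{-d}e^{-c|z|/\varepsilon})$. Note that $G\le Cn$ and $\int_{\mathcal S}G(\theta-\tau)\,d\tau\le C$.

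Each term of $\mathbb E(\sum_{i\ne j}\bar H_{ij})^4$ corresponds to a multigraph with four edges. The term vanishes if one edge shares no vertex with the others. So we may assume there are $s\le2$ components and, say, $v$ vertices.

Apply Hölder's inequality conditionally on the parameters. Bound $G$ by $Cn$ on the $4-v+s$ edges outside a spanning forest, and integrate along the forest. The term is at most $Cn^{4-v+s}$, and there are at most $Cn^v$ terms of each shape. The fourth moment is therefore at most $Cn^6$. After division by $n^8$ this is summable, and Borel–Cantelli applies. The last assertion holds because $t^pe^{-t/4}\le Ce^{-t/8}$. ∎

We now extend graph functions to $\mathcal S$. Choose $\ell=\ell_n$ with $\ell/\varepsilon\to0$ and $n\ell^d/\log n\to\infty$, and take an $\ell$-partition of $\mathcal S$. Let $n_Q$ be the number of $i\le n$ with $\theta_i\in Q$. By Chernoff's bound and Borel–Cantelli, almost surely $n_Q=(1+o(1))n\int_Q\rho_{\mathcal S}$, uniformly over cells.

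Split each cell $Q$ into $n_Q$ pieces of equal volume, one for each $\theta_i\in Q$. Set $T_n=i$ on the piece assigned to $\theta_i$, and $\hat\rho_n=n_Q/(n|Q|)$ on $Q$. For large $n$:

- $T_n$ pushes $\hat\rho_n\,d\theta$ to the uniform law on $\{1,\dots,n\}$;
- $|\theta_{T_n(\theta)}-\theta|\le2\ell$;
- $c\le\hat\rho_n\le C$, and $\hat\rho_n\to\rho_{\mathcal S}$ locally uniformly.

Put $u_n=f_n\circ T_n$. Then (3.6) is equivalent to $u_n\to f$ in $L^q(\mathcal S)$. With $e_n(\theta,\tau)=w_{T_n(\theta)T_n(\tau)}|u_n(\theta)-u_n(\tau)|^p$,
$$
\mathcal E_n(f_n)=\varepsilon^{-d-p}\iint e_n(\theta,\tau)\hat\rho_n(\theta)\hat\rho_n(\tau)\,d\theta\,d\tau. \tag{5.1}
$$

**Lemma 5.2.** *Assume W.3. Almost surely there are sets $G_n\subset\mathcal S$ with $|\mathcal S\setminus G_n|\to0$ and the following property. For large $n$, every $f_n$ admits $V_n\in W^{1,p}(\mathcal S)$ with*
$$\|V_n\|_p\le C\|u_n\|_p,\qquad\|\nabla V_n\|_p^p+\varepsilon^{-p}\|u_n-V_n\|_{L^p(G_n)}^p\le C\mathcal E_n(f_n).$$
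*If $\sum_nn^2\alpha_n<\infty$, then $G_n=\mathcal S$ for large $n$.*

*Proof.* **Step 1: few short edges are weak.** Put $s=r_0\varepsilon/4$ and
$$\mathcal B=\{(\theta,\tau):w_{T_n(\theta)T_n(\tau)}<a\}.$$
Let $\gamma_n$ be the largest value of $|\mathcal B\cap(Q\times Q')|/(|Q||Q'|)$ over cells at distance at most $3s$.

Given the parameters, each such ratio has mean at most $\alpha_n$, since $3s+4\ell\le r_0\varepsilon$. It depends on at most $Cn\ell^d$ independent clouds, and changing one cloud changes it by at most $C/(n\ell^d)$. By McDiarmid's inequality it exceeds $\alpha_n+t$ with probability at most $e^{-ct^2n\ell^d}$. There are at most $n^2$ pairs of cells, so $\gamma_n\to0$ almost surely. If $\sum n^2\alpha_n<\infty$, a union bound over pairs of vertices gives $\gamma_n=0$ eventually.

Write $\mathcal S_\theta=\mathcal S\cap B(\theta,s)$. Let $G_n$ be the set of $\theta$ such that $(\theta,\tau)\in\mathcal B$ for at most a quarter of the $\tau\in\mathcal S_\theta$, by volume. Markov's inequality gives $|\mathcal S\setminus G_n|\le C\gamma_n$, and $G_n=\mathcal S$ if $\gamma_n=0$. Covering by cells also gives, for $|\theta-\tau|\le s$ and large $n$,
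$$
|\mathcal B\cap(\mathcal S_\theta\times\mathcal S_\tau)|\le C\gamma_ns^{2d}\le\tfrac18|\mathcal S_\theta||\mathcal S_\tau|. \tag{5.2}
$$

**Step 2: medians.** Let $v(\theta)$ be the smallest median of $u_n$ on $\mathcal S_\theta$. Then $|v(\theta)|^p\le Cs^{-d}\int_{\mathcal S_\theta}|u_n|^p$, so $\|v\|_p\le C\|u_n\|_p$.

Let $|\theta-\tau|\le s$. At least a quarter of the pairs $(x,y)\in\mathcal S_\theta\times\mathcal S_\tau$ satisfy $|u_n(x)-u_n(y)|\ge|v(\theta)-v(\tau)|$. By (5.2), at least an eighth do so and lie outside $\mathcal B$. Thus
$$|v(\theta)-v(\tau)|^p\le Cs^{-2d}\iint_{\mathcal S_\theta\times\mathcal S_\tau}e_n .$$
Similarly, at least half of the $y\in\mathcal S_\theta$ satisfy $|u_n(\theta)-u_n(y)|\ge|u_n(\theta)-v(\theta)|$. For $\theta\in G_n$ this gives
$$|u_n(\theta)-v(\theta)|^p\le Cs^{-d}\int_{\mathcal S_\theta}e_n(\theta,y)\,dy .$$
Integrating both estimates and using (5.1),
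$$
s^{-d}\iint_{|\theta-\tau|\le s}|v(\theta)-v(\tau)|^p+\|u_n-v\|_{L^p(G_n)}^p\le C\varepsilon^p\mathcal E_n(f_n). \tag{5.3}
$$

**Step 3: smoothing.** Put $J_\theta(\tau)=(1-|\theta-\tau|/s)_+$ and $V_n(\theta)=\int_{\mathcal S}J_\theta v\big/\int_{\mathcal S}J_\theta$. The denominator is at least $cs^d$, and this averaging preserves constants. Hence $\|V_n\|_p\le C\|v\|_p$ and, almost everywhere,
$$|V_n(\theta)-v(\theta)|+s|\nabla V_n(\theta)|\le Cs^{-d}\int_{\mathcal S_\theta}|v(\tau)-v(\theta)|\,d\tau .$$
Jensen's inequality and (5.3) finish the proof. ∎

**Proposition 5.3 (Compactness).** *Under W.3 the conclusions of Theorem 4.4 hold, with $\sum n^2\alpha_n<\infty$ in place of $A_n/\log n\to\infty$.*

*Proof.* The $V_n$ are bounded in $W^{1,p}(\mathcal S)$. By Rellich's theorem and $p>1$, any subsequence has a further subsequence converging in $L^p$ to some $f\in W^{1,p}(\mathcal S)$. By Lemma 5.2, $u_n\to f$ in measure along it. Since $u_n$ is bounded in $L^p$, it converges in $L^q$ for $q<p$. It converges in $L^p$ if it is uniformly bounded, or if $G_n=\mathcal S$. ∎

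**Theorem 5.4 ($\Gamma$-Convergence).** *Under W.1–W.3, almost surely $\mathcal E_n$ $\Gamma$-converges to $\mathcal F$.*

The next two lemmas prove the two inequalities.

**Lemma 5.5 (lim inf inequality).** *Almost surely, $\liminf\mathcal E_n(f_n)\ge\mathcal F(f)$ whenever $u_n\to f$ in $L^p(\mathcal S)$.*

*Proof.* Let $\mathcal K=\mathcal S'\times B(0,M)$, where $\mathcal S'\Subset\mathcal S$ is open. Put $\kappa_n(\theta,h)=w_{T_n(\theta)T_n(\theta+\varepsilon h)}$.

**Step 1: $\kappa_n\to\kappa$ in $L^1(\mathcal K)$.** Let $\psi$ range over a countable subset of $C_c(\mathbb R^{2d})$ that is dense in $L^1$. By W.2, Lemma 5.1 applies to
$$H_{ij}=\varepsilon^{-d}\big|w_{ij}-\psi(\theta_i,(\theta_j-\theta_i)/\varepsilon)\big|.$$
By W.1, W.2 and dominated convergence, $\mathbb EH_{12}\to\iint|\kappa-\psi|\rho_{\mathcal S}^2$. The diagonal terms contribute $O(1/(n\varepsilon^d))$ to $n^{-2}\sum_{i,j}H_{ij}$. Rewrite this sum as an integral using $T_n$. Since $\psi$ is uniformly continuous and $\ell/\varepsilon\to0$, almost surely
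$$\limsup\|\kappa_n-\psi\|_{L^1(\mathcal K)}\le C\|\kappa-\psi\|_{L^1(\mathcal S\times\mathbb R^d)} .$$
Letting $\psi\to\kappa$ proves the claim, on an event that does not depend on $\mathcal K$ or $(f_n)$.

**Step 2: difference quotients.** Pass to a subsequence attaining the lim inf, which we may assume finite. As in Proposition 5.3, $f\in W^{1,p}(\mathcal S)$ and $V_n\to f$ in $L^p$. Let $\tilde u_n$ equal $u_n$ on $G_n$ and $V_n$ elsewhere. By Lemma 5.2, $\|\tilde u_n-V_n\|_p\le C\varepsilon$ and $\|\nabla V_n\|_p\le C$. So
$$g_n(\theta,h)=\frac{\tilde u_n(\theta+\varepsilon h)-\tilde u_n(\theta)}\varepsilon$$
is bounded in $L^p(\mathcal K)$. Moving the difference quotient onto a smooth test function shows that $g_n\rightharpoonup\nabla f(\theta)\cdot h$ in $L^p(\mathcal K)$.

**Step 3: lower semicontinuity.** The functions
$$a_n(\theta,h)=\kappa_n(\theta,h)\,(\hat\rho_n\mathbf 1_{G_n})(\theta)\,(\hat\rho_n\mathbf 1_{G_n})(\theta+\varepsilon h)$$
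are uniformly bounded and converge in measure on $\mathcal K$ to $\kappa\rho_{\mathcal S}^2$. Therefore $a_n^{1/p}g_n\rightharpoonup(\kappa\rho_{\mathcal S}^2)^{1/p}\,\nabla f\cdot h$ in $L^p(\mathcal K)$. By (5.1) and weak lower semicontinuity of the norm,
$$\liminf\mathcal E_n(f_n)\ge\liminf\int_{\mathcal K}a_n|g_n|^p\ge\int_{\mathcal K}\kappa|\nabla f\cdot h|^p\rho_{\mathcal S}^2 .$$
Let $\mathcal K$ increase to $\mathcal S\times\mathbb R^d$. ∎

**Lemma 5.6 (lim sup inequality).** *Almost surely, $\mathcal E_n(f)\to\mathcal F(f)$ for every polynomial $f$, and every $f\in L^p(\mathcal S)$ is the limit of a sequence with $\limsup\mathcal E_n(f_n)\le\mathcal F(f)$.*

*Proof.* Let $f$ be a polynomial with rational coefficients. By Lemma 5.1, almost surely $\mathcal E_n(f)$ differs by $o(1)$ from
$$\iint_{\theta,\,\theta+\varepsilon h\in\mathcal S}\mathbb Ew_n^{\theta,\theta+\varepsilon h}\,\Big|\frac{f(\theta+\varepsilon h)-f(\theta)}\varepsilon\Big|^p\rho_{\mathcal S}(\theta)\rho_{\mathcal S}(\theta+\varepsilon h)\,dh\,d\theta .$$
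By W.1, W.2 and dominated convergence, this tends to $\mathcal F(f)$. The seminorms $\mathcal E_n^{1/p}$ are bounded on each monomial, so on the same event the convergence extends to real coefficients.

Polynomials are dense in $W^{1,p}(\mathcal S)$, where $\mathcal F$ is continuous, so a diagonal argument gives the required sequence for $f\in W^{1,p}(\mathcal S)$. For any other $f$ we have $\mathcal F(f)=\infty$, and any sequence converging to $f$ will do. ∎
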